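# Transformers Represent $n$-gram Language Models by Reading Bits or Weighing Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete and Cotterell (2024) represent any $n$-gram language model (LM) with one layer of $n-1$ hard attention heads, using dot-product scores and a sum of symbol and position embeddings. We determine how many heads this architecture needs. Over an alphabet of $q$ symbols, the answer is exactly
$$\min\{\lceil\log_2 q\rceil,\ M(n-2)\},$$
where $M(w)\sim 2w/\log_2 w$ is the Erdős–Rényi coin-weighing number. The formula holds for all $n\ge3$ and $q\ge2$, and the lower bound allows any width, precision, positional encoding and output network. If an excess cross-entropy of $\varepsilon<1/32$ bits per symbol is tolerated, the answer becomes $\Theta(\min\{\log q,\ n/\log n,\ \log(n/\varepsilon)\})$. Over large alphabets, exact representation therefore takes exponentially more heads than approximation.

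## 1 Introduction

An $n$-gram LM must know which symbols occurred recently and where each of them occurred. The original transformer (Vaswani et al., 2017) receives these two facts as a sum of two vectors. A head that averages several such sums can report which symbols it saw and which positions it saw, but it loses the matching between them.

Svete and Cotterell (2024, Thm. 3.1) avoid this loss by giving each position of the history its own head. They also show that one head suffices with nonstandard components, among them an embedding that multiplies the symbol by a function of its position (their Thm. 3.3). In both constructions the number of heads is independent of the alphabet. We ask: *With the standard components, how many heads does it take to match symbols with their positions, and does the alphabet matter?*

Two strategies improve on one head per position. A head can attend to the positions whose symbol has a given bit set, and report those positions. Alternatively, it can attend to a fixed set of positions, and report how often each symbol occurs there. The second strategy is the classical problem of finding counterfeit coins with a spring scale.

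One might expect a mixture of the two to do better, or expect a gain from scores that trade position against content. We prove that neither saves a single head (Theorem 3.1). We then determine, up to a constant factor, the number of heads needed at each level of approximation error (Theorem 4.1). Finally, we identify the assumptions responsible for the cost. Over large alphabets, no scoring function reduces it (Theorem 5.1). A non-additive embedding, or non-uniform attention weights, reduce it to one head (Theorem 5.2).

## 2 Preliminaries

Logarithms are in base 2, $[N]=\{1,\dots,N\}$, and $[\![\cdot]\!]$ denotes a one-hot encoding. Let $\Sigma$ be an alphabet of size $q\ge2$. An **LM** is a probability distribution on $\Sigma^*$, specified by next-symbol distributions over $\Sigma\cup\{\mathrm{EOS}\}$. Two LMs are **weakly equivalent** if they give every string the same probability.

### 2.1 Language Modeling with $n$-grams

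Fix $n\ge3$ and put $w=n-2$. Strings are padded with $y_{-w}=\dots=y_0=\mathrm{BOS}$, and we write $\underline\Sigma=\Sigma\cup\{\mathrm{BOS}\}$. After $t\ge0$ symbols, the **history** is $y_{t-w}\cdots y_t$. An LM is an **$n$-gram LM** if its next-symbol distribution depends only on the history.

The symbol $y_{t-s}$ has **offset** $s$. The residual connection supplies offset 0. Attention has to supply the offsets in $[w]$, which we call the **window**.

### 2.2 Transformer Language Models

**Definition 2.1.** An **additive transformer LM** $p_{\mathcal T}$ has one layer with $H\ge1$ heads. Its inputs are
$$\mathbf x_j=\mathbf e(y_j)+\mathbf r(j)\in\mathbb R^D .$$
Head $h$ has affine maps $Q_h,K_h,V_h$. At time $t$, it gives position $j\in\{-w,\dots,t\}$ the score $\langle Q_h(\mathbf x_t),K_h(\mathbf x_j)\rangle$. With **hard attention**, its output $\mathbf a^h_t$ is the average of $V_h(\mathbf x_j)$ over the positions of maximal score. The next-symbol distribution is a function of $(t,y_t,\mathbf a_t^1,\dots,\mathbf a_t^H)$, called the **readout**.

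Attention is hard unless we say otherwise. Concatenating symbol and position embeddings is a special case of adding them, so the definition includes the construction of Svete and Cotterell (2024, Thm. 3.1).

Our lower bounds hold for arbitrary readouts. Our constructions use a ReLU multi-layer perceptron (MLP) applied to $(\mathbf x_t,\mathbf a_t^1,\dots,\mathbf a_t^H)$, followed by an output matrix and a softmax. As in that paper, a logit of $-\infty$ expresses probability zero.

### 2.3 An Aside about Coin Weighing

**Definition 2.2.** Sets $S_1,\dots,S_k\subseteq[w]$ form a **detecting family** if the numbers $|X\cap S_1|,\dots,|X\cap S_k|$ determine $X$, for every $X\subseteq[w]$. Let $M(w)$ be the least size of a detecting family.

Here $X$ is a set of counterfeit coins, and weighing $S_i$ reveals how many of them it contains. For example, $M(4)=3$, attained by $\{1,2,3\},\{1,2,4\},\{1,3,4\}$. Weighing coins individually gives $M(w)\le w$ and
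$$M(w)\le M(w-k)+k.\tag{1}$$
It is known that $M(w)=(2+o(1))\,w/\log w$. The lower bound is due to Erdős and Rényi (1963), and the upper bound to Lindström (1965) and Cantor and Mills (1966).

## 3 Hard Attention Transformer LMs

Let $H^*(n,q)$ be the least $H$ such that every $n$-gram LM over $q$ symbols is weakly equivalent to an additive transformer LM with $H$ heads.

**Theorem 3.1.** *For all $n\ge3$ and $q\ge2$,*
$$H^*(n,q)=\min\{\lceil\log q\rceil,\ M(n-2)\}.$$
*The upper bound holds with bounded positional encodings. The lower bound holds for every $n$-gram LM whose next-symbol distributions have full support and are pairwise distinct, and hence for almost every $n$-gram LM.*

*Proof intuition.* The two strategies of §1 give the upper bound. For the lower bound, an adversary treats the heads in turn. Suppose that at least half of the remaining symbols tie for the head's highest score. The adversary keeps only those, and the head's attention no longer depends on content. Otherwise, the adversary puts one top-scoring symbol at the head's favorite position and bans all top-scoring symbols from the remaining positions. The head then sees none of those positions.

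If $q>2^H$, two symbols survive, and every head that still sees anything performs a weighing. Each position that the adversary gave up also removed a head. By Eq. (1), this exchange never benefits the transformer. The proof is in App. B. ∎

For example, 6-gram LMs need one head when $q=2$, two when $q\in\{3,4\}$, and three for every $q\ge5$. A vocabulary of 50,000 symbols needs at most 16 heads for every $n$, and exactly 16 once $n$ is large.

The formula also gives a strict hierarchy. For every $H$, some $n$-gram LM over $2^H+1$ symbols can be represented with $H+1$ heads but not with $H$, whatever the width, precision and readout.

## 4 Approximate Representation

Weak equivalence requires a model to be correct even on very improbable histories. The training objective instead measures the excess cross-entropy per symbol,
$$d(p,p_{\mathcal T})=\frac{D_{\mathrm{KL}}(p\,\|\,p_{\mathcal T})}{\mathbb E_{\boldsymbol y\sim p}[\,|\boldsymbol y|+1\,]}.$$
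The denominator is finite for an $n$-gram LM, since it is the expected absorption time of a finite Markov chain that is absorbed almost surely. Let $H_\varepsilon(n,q)$ be the least $H$ such that every $n$-gram LM $p$ over $q$ symbols has an additive transformer LM with $H$ heads and $d(p,p_{\mathcal T})\le\varepsilon$.

**Theorem 4.1.** *For all $n\ge3$, $q\ge2$ and $0<\varepsilon<1/32$,*
$$H_\varepsilon(n,q)=\Theta\Big(\min\Big\{\log q,\ \frac n{\log n},\ \log\frac n\varepsilon\Big\}\Big),$$
*with absolute implied constants. In particular, $1+\lceil\log(n^4/\varepsilon)\rceil$ heads suffice for every alphabet.*

*Proof intuition.* For the upper bound, one head lists the symbols in the window, and the other heads read a short hash of the symbol at each offset. The matching is recovered unless two symbols in the window collide.

The lower bound has two parts. First, once the multiset of symbols is known, a head conveys only a constant number of bits per position, even with unlimited precision. This gives the dependence on $\log n$. Second, in a suitable LM, all the moves of the adversary of Theorem 3.1 happen by chance with probability $2^{-O(H)}$. This gives the dependence on $\log(1/\varepsilon)$. The proof is in App. C. ∎

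For $q\ge2^n$, exact representation thus needs $(2+o(1))\,n/\log n$ heads, while any inverse-polynomial error needs only $\Theta(\log n)$. Combining the two strategies is useless in the first case and gives an exponential saving in the second.

## 5 Variants of the Attention Mechanism

The next theorem shows that the cost does not come from the dot product.

**Theorem 5.1.** *In Definition 2.1, allow the score to be an arbitrary function of $(y_t,t,y_j,j)$.*

1. *If $q>2^{w^2}$, representing all $n$-gram LMs still takes exactly $M(w)$ heads.*
2. *If the values depend only on the symbol, it takes $\Theta(n/\log n)$ heads for every $q\ge2$.*

*Proof intuition.* For (1), the adversary keeps a $2^{-w}$ fraction of the alphabet per head instead of half. For (2), a head whose values carry no position can only count. See App. D. ∎

The lower bound in (2) covers rotary encodings and relative attention biases, which affect only the scores. By contrast, dropping either additivity or uniform averaging removes the cost.

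**Theorem 5.2.** *Every $n$-gram LM is weakly equivalent to a transformer LM with one layer, one head and dot-product scores, in each of the following settings:*

1. *hard attention, with bounded non-additive inputs whose entries have $O(\log(t+n))$ bits;*
2. *sparsemax attention, with additive inputs and unbounded positional encodings;*
3. *softmax attention, with additive inputs and unbounded positional encodings.*

*Proof intuition.* In (1), each symbol is stored in a slot chosen by its position modulo $n-1$. In (2), the weight of a position identifies its symbol. In (3), the weight of a symbol identifies its positions. See App. D. ∎

Part (2) reduces the $n-1$ sparse heads of Svete and Cotterell (2024, Thm. 4.1) to one and removes their nonlinear scoring function. Parts (1) and (3) adapt known devices (see §7), and we include them for comparison.

## 6 Space Complexity

The constructions for Theorems 3.1 and 4.1 use inputs and head outputs of dimension $O(q+n)$. At time $t$, their entries are fractions with $O(\log(t+n))$ bits. The MLP has $O(n(q+1)^{n-1})$ units, since it indexes a table of next-symbol distributions.

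The single-head construction of Svete and Cotterell (2024) uses a number of bits linear in $t$, and they remark that a logarithmic version is not apparent. Theorem 5.2(1) supplies one.

## 7 Discussion and Related Work

**Transformers and $n$-gram LMs.** The closest work is Svete and Cotterell (2024), which proves no lower bound on the number of heads. Svete et al. (2024) find empirically that more heads and sparse attention make $n$-gram LMs easier to learn. Yang et al. (2025) study the distributions computed by transformers with unique hard attention. We know of no earlier connection between the number of heads and coin weighing.

**Counting heads.** For softmax attention with a linear readout, R. Rajaraman et al. (2026) show that $k$-bit parity takes exactly $k$ heads, and Viswanathan et al. (2026) determine the count for all symmetric functions. Those bounds depend on restricting the readout. For MLP readouts, van Doornmalen et al. (2026) separate one softmax head from two, and report a hierarchy of Steifer and Naskręcki whose constructions use non-additive embeddings. These separations concern inputs of unbounded length. Our bounds concern hard attention, allow every readout, and are witnessed by strings of length $O(n)$.

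R. Rajaraman et al. (2026) also bound from above the cost of making an embedding additive in their model. For hard attention, Theorems 3.1 and 5.2(1) give the exact cost on $n$-gram LMs. Kajitsuka and Sato (2024) show that one hardmax layer cannot distinguish all contexts, whereas one softmax layer can. Our results quantify a gap of this kind for a finite window and arbitrary positional encodings.

**Origins of the techniques.** Fixing an input to capture a hard attention head is due to Hahn (2020). If ties are broken by position, that step alone disables each head and shows that $n-2$ heads are needed. Averaging over ties defeats that argument, which is why our adversary also restricts the alphabet.

Reductions from the index problem have been applied to one-layer transformers by Sanford et al. (2024) and Bhattamishra et al. (2024). They bound communication through width and precision, while we bound it through additivity. Selecting a position with a quadratic score is standard (e.g., Barceló et al., 2024). Theorem 5.2(1) is a cyclic version of the position-indexed slots of Yu et al. (2026). Theorem 5.2(3) moves the digit encoding of Svete and Cotterell (2024) into the attention weights, much as N. Rajaraman et al. (2024) encode a context with geometric weights.

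## 8 Conclusion

With additive inputs and hard attention, an optimal exact representation of $n$-gram LMs either reads the bits of the symbols or weighs sets of positions. The size of the alphabet decides which is cheaper. When a small error is allowed, hashing combines the two and is optimal up to a constant factor whenever it beats both.

## Limitations

The lower bounds concern one layer of hard attention. They fail for softmax and sparsemax, by Theorem 5.2. They also do not cover a nonlinear map before attention, such as layer normalization or an earlier layer, because it destroys additivity. Theorem 3.1 is exact in terms of $M$, for which no general closed form is known. We have not optimized the constants in Theorem 4.1, and we make no claim about what training finds.

## A Modelling Assumptions

All models have one causally masked layer.

| Attention | Inputs | Scores | Goal | Heads | Theorem |
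|---|---|---|---|---|---|
| hard | additive | dot product | exact | $\min\{\lceil\log q\rceil,M(n-2)\}$ | 3.1 |
| hard | additive | dot product | $d\le\varepsilon$ | $\Theta(\min\{\log q,\frac n{\log n},\log\frac n\varepsilon\})$ | 4.1 |
| hard | additive, $q>2^{w^2}$ | arbitrary | exact | $M(n-2)$ | 5.1 |
| hard | no position in values | arbitrary | exact | $\Theta(n/\log n)$ | 5.1 |
| hard | non-additive | dot product | exact | 1 | 5.2 |
| sparse or soft | additive | dot product | exact | 1 | 5.2 |

## B Proofs: Exact Representation

### B.1 Constructing the Heads

Let $\emptyset\ne S\subseteq[w]$ and $A\subseteq\underline\Sigma$. The **$(S,A)$-report** of a history consists of the set $T=\{s\in S:y_{t-s}\in A\}$ and the multiset of symbols at the offsets in $T$. Given $H$ such pairs, the **sketch** of a history consists of $y_t$, the number of BOS symbols in the history, and the $H$ reports.

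**Lemma B.1.** *Any assignment of next-symbol distributions to sketches is computed by an additive transformer with $H$ heads, bounded positional encodings and an MLP with one hidden layer.*

*Proof.* Put $m=w+1$ and $u_j=1/(j+n)\le1/2$. Distinct positions $j,j'\le t$ satisfy
$$|u_j-u_{j'}|=|j-j'|\,u_ju_{j'}>u_t^2.$$
Writing $s=(t-j)\bmod m\in\{0,\dots,w\}$, give position $j$ the score
$$u_t^4\,\mathbb 1\{y_j\in A\}-(u_j-u_{t-s})^2-\mathbb 1\{s\notin S\}.\tag{2}$$
If $t-j\in S$, this equals $u_t^4\,\mathbb 1\{y_j\in A\}\ge0$. Otherwise $s\notin S$ or $j\ne t-s$, and in both cases the score is negative. The head therefore attends to the offsets in $T$ if $T\neq\emptyset$, and to those in $S$ if $T=\emptyset$.

To write Eq. (2) as a dot product, put $s_c=(t-c)\bmod m$ for each residue $c$. The score equals
$$u_t^4\,\mathbb 1\{y_j\in A\}+\sum_{c=0}^{m-1}\Big\langle\big(-u_{t-s_c}^2-\mathbb 1\{s_c\notin S\},\ 2u_{t-s_c},\ -1\big),\ \mathbb 1\{j\equiv c\}\,(1,u_j,u_j^2)\Big\rangle .$$
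Let $\mathbf e(y)=[\![y]\!]$. In separate coordinates, let $\mathbf r(t)$ list $u_t^4$, the BOS count $\max(0,m-t)$, and, for every $c$, the numbers
$$\mathbb 1\{t\equiv c\}\,(1,u_t,u_t^2),\qquad u_{t-s_c},\qquad u_{t-s_c}^2 .$$
For $t<0$, where no prediction is made, set the last two to zero. The term $\mathbb 1\{s_c\notin S\}$ is linear in $[\![t\bmod m]\!]$, so queries and keys are affine in the inputs.

Use the value $([\![y_j]\!];[\![j\bmod m]\!])$. Given $t\bmod m$, the second block of the output identifies the attended offsets, and so their number. The first block then gives the multiset of attended symbols. These symbols all lie in $A$ if $T\ne\emptyset$, and none does if $T=\emptyset$. The output thus determines the report.

The vector made of $[\![y_t]\!]$, $[\![t\bmod m]\!]$, the BOS count and the head outputs determines the sketch. It takes at most $m(q+1)^m$ values. Choose a linear functional that is injective on them, and apply one narrow hat function, built from three ReLUs, per value. This produces a one-hot encoding of the vector. The corresponding column of the output matrix holds the required log-probabilities. ∎

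### B.2 The Adversary

For fixed $t$ and $y_t$, the query of each head is fixed. Since $K_h$ and $V_h$ are affine, the score and the value of symbol $y$ at position $j$ have the forms
$$\alpha_h(y)+\beta_h(j)\qquad\text{and}\qquad\mathbf v_h(y)+\mathbf v'_h(j).\tag{3}$$

**Lemma B.2.** *Let $B=2$ for dot-product scores, and $B=2^w$ for arbitrary scores. Suppose that $q>B^H$ and $H<M(w)$. Then two distinct strings in $\Sigma^{w+1}$ have the same last symbol and the same head outputs at time $w+1$.*

*Proof.* Fix $t=w+1$ and fix $y_t$. A *restriction* consists of a set $F\subseteq[w]$ of free positions, a set $\Gamma\subseteq\Sigma$ of symbols allowed at them, and a fixed symbol at each other position. Call a head *frozen* if it attends to the same set of positions on all strings consistent with the restriction. Call it *dead* if, in addition, that set is disjoint from $F$. Both properties persist when we shrink $\Gamma$ or fix a free position to a symbol of the current $\Gamma$.

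Start with $F=[w]$ and $\Gamma=\Sigma$. We maintain the following invariant after step $h$:

- heads $1,\dots,h$ are frozen;
- at least $w-|F|$ of these heads are dead;
- $|\Gamma|>B^{H-h}$.

Since $H<M(w)\le w$, the set $F$ never becomes empty.

At step $h$, let $\mu$ be the largest score that head $h$ gives to a pair $(j,y)\in F\times\Gamma$. For $y\in\Gamma$, let $P_y$ be the set of $j\in F$ for which $(j,y)$ has score $\mu$. There are at most $B$ different sets $P_y$. This is immediate for $B=2^w$. For dot-product scores, Eq. (3) shows that $P_y$ is either empty or the set of maximizers of $\beta_h$ on $F$. Hence some $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge|\Gamma|/B$ has a common set $P_y=P$.

*Case $P\ne\emptyset$.* Replace $\Gamma$ by $\Gamma'$. On every consistent string, the largest score among free positions is $\mu$, and it is attained exactly on $P$. The scores of all other positions are constant. So head $h$ is frozen.

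*Case $P=\emptyset$.* Choose $(j^*,y^*)\in F\times\Gamma$ of score $\mu$. Fix $y_{j^*}=y^*$, and then replace $\Gamma$ by $\Gamma'$. Every remaining free position scores less than $j^*$, and the scores of all other positions are constant. So head $h$ is dead.

Both cases preserve the invariant. At the end, $\Gamma$ contains two distinct symbols $a$ and $b$. Put $k=w-|F|$. At most $H-k$ of the attended sets meet $F$, and Eq. (1) gives
$$H-k<M(w)-k\le M(|F|).$$
Their intersections with $F$ are therefore not a detecting family on $F$. Choose distinct $X,X'\subseteq F$ that meet each attended set in the same number of positions.

Form one string by writing $a$ on $X$ and $b$ on $F\setminus X$, and form another from $X'$ in the same way. On these two strings, each head attends to the same positions and sees the same multiset of symbols. By the form of the values in Eq. (3), its outputs agree. ∎

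### B.3 Proof of Theorem 3.1

*Upper bound.* By Lemma B.1, it suffices to find a sketch that determines the history.

First, give the symbols distinct binary codes of length $\lceil\log q\rceil$. Let $A_h$ be the set of symbols whose $h$th bit is 1. The $([w],A_h)$-reports give the code at each offset, and the BOS count identifies the padded offsets.

Alternatively, take a detecting family $S_1,\dots,S_{M(w)}$ and use the $(S_h,\underline\Sigma)$-reports. For each symbol $y$, they give the size of the intersection of $\{s\in[w]:y_{t-s}=y\}$ with every $S_h$. They therefore determine this set.

*Lower bound.* Let $p$ have pairwise distinct next-symbol distributions of full support, and let $p_{\mathcal T}$ be weakly equivalent to it. The string probabilities of $p_{\mathcal T}$ sum to one, so its generation process stops almost surely. The probability that it generates a prefix $\boldsymbol u$ is thus $\sum_{\boldsymbol v}p_{\mathcal T}(\boldsymbol{uv})=\sum_{\boldsymbol v}p(\boldsymbol{uv})>0$. Taking ratios shows that the two LMs have the same next-symbol distributions after every prefix.

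If $H<\min\{\lceil\log q\rceil,M(w)\}$, then $q>2^H$ and Lemma B.2 applies. It gives two distinct histories after which $p_{\mathcal T}$ makes the same prediction, a contradiction. ∎

## C Proofs: Approximate Representation

We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. Let $\pi(\boldsymbol u)$ be the probability under $p$ that a string begins with $\boldsymbol u$. Then $\sum_{\boldsymbol u}\pi(\boldsymbol u)=\mathbb E[|\boldsymbol y|+1]$, and the chain rule gives
$$D_{\mathrm{KL}}(p\,\|\,p_{\mathcal T})=\sum_{\boldsymbol u\in\Sigma^*}\pi(\boldsymbol u)\,D_{\mathrm{KL}}\big(p(\cdot\mid\boldsymbol u)\,\|\,p_{\mathcal T}(\cdot\mid\boldsymbol u)\big).\tag{4}$$

### C.1 Hashing the Window

**Lemma C.1.** $H_\varepsilon(n,q)\le1+\lceil\log(n^4/\varepsilon)\rceil$.

*Proof.* Draw a prefix with probability proportional to $\pi$. Let $U$ be its history and let $Y\sim p(\cdot\mid U)$. Put $k=\lceil\log(n^4/\varepsilon)\rceil$. For sets $A_1,\dots,A_k\subseteq\underline\Sigma$, let $\sigma$ be the sketch of $U$ for the pairs $([w],\underline\Sigma),([w],A_1),\dots,([w],A_k)$. By Eq. (4), predicting with the law of $Y$ given $\sigma$ achieves
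$$d=I(Y;U\mid\sigma)\le\mathrm{Ent}(U\mid\sigma).$$
On sketches of probability zero, predict arbitrarily.

Call $(\mathbb 1\{y\in A_i\})_{i\le k}$ the hash of $y$. The sketch gives the multiset of symbols in the window and the hash at each offset. It therefore shows whether two distinct symbols in the window have the same hash. If none do, it determines $U$. Otherwise it leaves at most $w!$ possibilities.

For independent uniformly random sets $A_i$, the expectation of $\mathrm{Ent}(U\mid\sigma)$ is thus at most $\binom w2 2^{-k}\log w!\le\varepsilon/2$. Fix sets that achieve this bound.

Finally, mix each prediction with the uniform distribution, giving the latter weight $1-2^{-\varepsilon/2}$. This adds at most $\varepsilon/2$ to $d$ and ensures that generation stops almost surely. Lemma B.1 implements the result. ∎

### C.2 A Lower Bound at Constant Error

Both lower bounds use two observations.

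First, for $N<t$, define the **digest** of a head on $[N]$ to consist of its largest score on $[N]$, the number of positions in $[N]$ attaining that score, and the sum of their values. The prediction at time $t$ is a function of the digests and of $y_{N+1},\dots,y_t$.

Second, a prediction of a random variable $Z$ that depends only on $W$ has expected log loss at least $\mathrm{Ent}(Z\mid W)$.

**Lemma C.2.** *Let $k\ge1$ be an integer and $R=2^k$. Suppose that $R^3\le q$ and $R+1\le w$. There is an $n$-gram LM $p$ such that every additive transformer LM with $H\le k/22$ heads has $d(p,p_{\mathcal T})\ge1/32$.*

*Proof.* **The LM.** Its symbols are triples $(v,i,z)$, with data $v\in\{0,1\}^k$, a pointer $i\in[R]\times[k]$ and an answer $z\in\{0,1\}$. There are $2kR^2\le R^3$ triples. Any other symbols of $\Sigma$ get probability zero.

At each step, the LM stops with probability $\eta=1/(8R)$. Otherwise it draws $v_{t+1}$ and $i_{t+1}$ independently and uniformly. It sets $z_{t+1}$ to bit $r$ of $v_{t-1-s}$, where $(s,r)=i_{t-1}$, or to 0 if this refers to padding. Since $R+1\le w$, this is an $n$-gram LM. It has $\mathbb E[|\boldsymbol y|+1]=8R$.

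**What the heads convey.** Fix $t\in\{R+2,\dots,2R+1\}$ and condition on the length being at least $t$. Put $N=t-2$ and $\boldsymbol v=(v_1,\dots,v_N)$. Let $W$ consist of:

1. $v_{t-1}$, $v_t$ and $i_t$;
2. the multiset of the pairs $(v_j,i_j)$ with $j\in[N]$;
3. $z_1,\dots,z_t$;
4. for each head, the set of positions maximizing its score on $[N]$, and the multiset of symbols at those positions.

By Eq. (3), $W$ determines the sum of the scores and the sum of the values over each maximizing set. It therefore determines the digests, and the prediction is a function of $(W,i_{t-1})$. No item involves $i_{t-1}$, so $i_{t-1}$ is independent of $(W,\boldsymbol v)$.

We bound $I(\boldsymbol v;W)$ item by item. Item 1 is independent of $\boldsymbol v$ and item 2 jointly. The law of item 2 given $\boldsymbol v$ depends only on the multiset of entries of $\boldsymbol v$, which takes at most $2^{N+R}$ values. Item 3 has $t$ bits.

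Given item 2, each head has at most $2^N3^N$ possibilities in item 4. Indeed, there are at most $2^N$ sets of positions, and each of the $N$ pairs is either unselected, selected with answer 0, or selected with answer 1. As $N\le2R-1$, we get
$$I(\boldsymbol v;W)\le N+R+t+HN\log6\le5R+6RH\le11RH\le Rk/2 .$$

**The loss.** The pointer $i_{t-1}$ selects uniformly among $Rk$ independent uniform bits of $\boldsymbol v$. By independence, the mutual informations of these bits with $W$ sum to at most $I(\boldsymbol v;W)$. The selected bit $Z$ therefore has $\mathrm{Ent}(Z\mid W,i_{t-1})\ge1/2$.

Merge the possible next symbols into three outcomes: EOS, answer 0 and answer 1. Merging does not increase KL divergence. The divergence at this step is thus at least $1-\eta$ times the model's log loss on $Z$, conditional on not stopping. Its expectation is at least $(1-\eta)/2$.

The length is at least $t$ with probability $(1-\eta)^t$. Summing over the $R$ values of $t$ in Eq. (4) gives
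$$D_{\mathrm{KL}}(p\,\|\,p_{\mathcal T})\ge\tfrac R2(1-\eta)^{2R+2}\ge\tfrac R4 .$$
Dividing by $8R$ completes the proof. ∎

### C.3 A Lower Bound at Small Error

The adversary of Lemma B.2 knows the transformer, but a hard LM must be chosen in advance. The next lemma shows that random symbols can do the adversary's work.

**Lemma C.3.** *Let $\alpha_1,\dots,\alpha_H:\Sigma\to\mathbb R$, and let $a,b,c_1,\dots,c_H$ be independent and uniform on $\Sigma$. With probability at least $2^{-5H}$, every $h\in[H]$ satisfies*
$$\alpha_h(a)=\alpha_h(b)\quad\text{or}\quad\alpha_h(c_h)>\max\{\alpha_h(a),\alpha_h(b)\}.\tag{5}$$

*Proof.* Let $\rho_h(y)$ be the fraction of symbols $c$ with $\alpha_h(c)\ge\alpha_h(y)$, and call $\ell_h(y)=\lfloor\log(1/\rho_h(y))\rfloor$ the level of $y$. We have $\Pr[\rho_h(a)\le x]\le x$ for all $x\ge0$. Hence $\Pr[\ell_h(a)\ge i]\le2^{-i}$ and $\mathbb E\,\ell_h(a)\le1$. Comparison with the distribution $i\mapsto2^{-i-1}$ gives $\mathrm{Ent}(\ell_h(a))\le\mathbb E[\ell_h(a)+1]\le2$.

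Let $\kappa_h(y)$ record the level of $y$ and whether $y$ maximizes $\alpha_h$ within that level. Put $\kappa=(\kappa_1,\dots,\kappa_H)$, so that $\mathrm{Ent}(\kappa(a))\le3H$.

Suppose that $\kappa_h(a)=\kappa_h(b)$. If both symbols are maximizers within their level, Eq. (5) holds. Otherwise a maximizer $y^*$ of that level scores strictly more than both, and Eq. (5) holds with probability at least $\rho_h(y^*)>2^{-\ell_h(a)-1}$ over $c_h$.

Let $\nu(a)$ be the probability over $b$ that $\kappa(b)=\kappa(a)$. By the independence of the $c_h$ and Jensen's inequality, the probability in the lemma is at least
$$\mathbb E\Big[\nu(a)\prod_h2^{-\ell_h(a)-1}\Big]\ge2^{-\mathrm{Ent}(\kappa(a))-\sum_h\mathbb E[\ell_h(a)+1]}\ge2^{-5H}.\qquad∎$$

**Lemma C.4.** *Let $n\ge5$ and $N=\lfloor(n-3)/2\rfloor$. There is an $n$-gram LM $p$ such that every additive transformer LM with*
$$H\le\min\Big\{\frac{\log q-1}5,\ \frac N{8\log(N+1)}\Big\}$$
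*heads has $d(p,p_{\mathcal T})\ge2^{-6H-3}/n$.*

*Proof.* **The LM.** Draw the following independently and uniformly: symbols $a,b,c_1,\dots,c_N$, a set $J\subseteq[N]$, bits $X_1,\dots,X_N$, and an index $i\in[N]$. For $j\in J$, put $y_j=c_j$. For $j\in[N]\setminus J$, put $y_j=a$ if $X_j=0$ and $y_j=b$ otherwise.

The string consists of $y_1\cdots y_N$, a fixed injective encoding of $i$ by $N$ symbols, one fixed symbol, and finally $y_i$. Its length is $2N+2\le n-1$. Each of its prefixes is determined by its padded history, so this distribution is an $n$-gram LM.

We consider the prediction of the last symbol, at time $t=2N+1$. Since $y_t$ is fixed, so are the functions $\alpha_h$ and $\beta_h$ of Eq. (3).

**The event that disables the heads.** For $h=1,\dots,H$, choose $j_h$ to maximize $\beta_h$ on $[N]\setminus\{j_1,\dots,j_{h-1}\}$. Put $\omega=(a,b,c_1,\dots,c_N,J)$. Let $G$ be the event that $a\ne b$, that $J$ contains every $j_h$, and that Eq. (5) holds for every $h$ with $c_{j_h}$ in place of $c_h$. This event depends only on $\omega$. Since $q\ge2^{5H+1}$, Lemma C.3 gives
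$$\Pr[G]\ge2^{-H}\big(2^{-5H}-1/q\big)\ge2^{-6H-1}.$$

Fix $\omega\in G$, and let $\Delta$ be the tuple of digests on $[N]$. If $\alpha_h(a)=\alpha_h(b)$, the scores of head $h$ do not depend on the bits $X_j$. Its digest then depends only on the number of occurrences of $a$ in a fixed set of positions. Otherwise, position $j_h$ scores strictly more than every position in $[N]\setminus J$, and the digest is constant.

Thus $\Delta$ takes at most $(N+1)^H$ values. For this fixed $\omega$, subadditivity of entropy gives
$$\sum_{j=1}^N\mathrm{Ent}(y_j\mid\Delta)\ge N-|J|-H\log(N+1).$$

**The loss.** The last symbol is determined by the prefix, so the divergence at this step is the model's log loss on $y_i$. The prediction is a function of $(\Delta,i)$, and $i$ is independent of $(\omega,X_1,\dots,X_N,\Delta)$. Also, $\mathbb E[N-|J|\mid G]=(N-H)/2$. By Eq. (4),
$$D_{\mathrm{KL}}(p\,\|\,p_{\mathcal T})\ge\mathrm{Ent}(y_i\mid\Delta,i,\omega)\ge\Pr[G]\cdot\frac{(N-H)/2-H\log(N+1)}N\ge\frac{\Pr[G]}4 .$$
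The lemma follows because $|\boldsymbol y|+1\le n$. ∎

### C.4 Proof of Theorem 4.1

Let $\Lambda=\min\{\log q,\ n/\log n,\ \log(n/\varepsilon)\}$. Theorem 3.1, the estimate for $M$, and Lemma C.1 give $H_\varepsilon=O(\Lambda)$.

For the converse, note that $H_\varepsilon\ge1$. It therefore suffices to prove $H_\varepsilon\ge c\Lambda-C$ for $n\ge5$, with absolute constants $c,C>0$.

Suppose that $\varepsilon\ge n^{-3}$. Then $\Lambda\le4\min\{\log q,\log n\}$. Put $k=\lfloor\min\{\frac13\log q,\log(n-3)\}\rfloor$. We have $H_\varepsilon>k/22$, trivially if $k=0$ and by Lemma C.2 otherwise. This is a bound of the required form.

Suppose instead that $\varepsilon<n^{-3}$. Lemma C.4 gives
$$H_\varepsilon\ge\min\Big\{\frac{\log q-1}5,\ \frac N{8\log(N+1)},\ \frac{\log(1/(n\varepsilon))-3}6\Big\}.$$
In this range, $\log(1/(n\varepsilon))\ge\frac12\log(n/\varepsilon)$, so this bound also has the required form. ∎

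## D Proofs: Variants of the Attention Mechanism

### D.1 Proof of Theorem 5.1

The coin-weighing construction of App. B.3 gives both upper bounds. Its heads attend to sets of known size, so the block $[\![j\bmod m]\!]$ can be dropped from their values.

For the lower bounds, App. B.3 shows that the head outputs must distinguish all strings in $\Sigma^{w+1}$ with a given last symbol.

1. If $H<M(w)\le w$, then $q>2^{w^2}>(2^w)^H$. Lemma B.2 gives two strings that are not distinguished.
2. Consider the $2^w$ such strings over $\{a,b\}$. The output of a head is determined by how many occurrences of $a$, $b$ and BOS it attends to. Each count lies in $\{0,\dots,n-1\}$. Hence $n^{3H}\ge2^w$. ∎

### D.2 Proof of Theorem 5.2

**(1) Hard attention.** Append $[\![y_j]\!]\otimes[\![j\bmod m]\!]$ to the input of Lemma B.1. Use it as the value of the head with $S=[w]$ and $A=\underline\Sigma$. The positions in the window have distinct residues, so the output, $t\bmod m$ and $y_t$ determine the history. These data take finitely many values, and the MLP of Lemma B.1 applies.

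**(2) Sparse attention.** Recall that $\mathrm{sparsemax}(\mathbf z)_j=\max(0,z_j-\tau)$, where $\tau$ is the unique number that makes these weights sum to one (Martins and Astudillo, 2016, Prop. 1).

Choose an injection $\alpha:\underline\Sigma\to[0,1/w)$. With $s=(t-j)\bmod m$, use the score
$$\alpha(y_j)-2\big(j-(t-s)\big)^2-2\cdot\mathbb 1\{s=0\}.$$
The expansion in Lemma B.1, with $j$ in place of $u_j$, writes this as a dot product on additive inputs. The score is $\alpha(y_j)\ge0$ in the window and is less than $-1$ elsewhere.

Let $\bar\alpha$ be the mean of $\alpha(y_j)$ over the window, and put $\tau=\bar\alpha-1/w\in[-1,0)$. The numbers $\lambda_j=\alpha(y_j)-\tau$ are positive on the window and sum to one there. All other scores are below $\tau$. So the $\lambda_j$ are the attention weights.

Use the value $([\![j\bmod m]\!];\alpha(y_j))$. Given $t\bmod m$, the output reveals the weight at each offset. It also reveals
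$$\sum_j\lambda_j\alpha(y_j)=\sum_j\lambda_j^2+\tau .$$
It thus determines $\tau$, and then each $\alpha(y_j)=\lambda_j+\tau$. Only finitely many outputs occur, so the MLP of Lemma B.1 applies.

**(3) Soft attention.** Use the score $j\ln4$ and the value $[\![y_j]\!]$. Offset $s$ receives weight at least $\frac34\,4^{-s}$. Put $\delta=4^{-w-1}$, and for a history $U=y_{t-w}\cdots y_t$ define
$$\mathbf c(U)=\sum_{s=0}^w\tfrac34\,4^{-s}\,[\![y_{t-s}]\!].$$
The entries of $\mathbf c(U)$ sum to $1-\delta$. For the true history $U$, the vector $\mathbf a_t-\mathbf c(U)$ is nonnegative, so $\|\mathbf a_t-\mathbf c(U)\|_1=\delta$.

Let $U'\neq U$, and let $s$ be the smallest offset at which they differ. In the coordinate of $y_{t-s}$, the vectors $\mathbf c(U)$ and $\mathbf c(U')$ differ by at least
$$\tfrac34\,4^{-s}-\big(4^{-s-1}-\delta\big)\ge3\delta .$$
Hence $\|\mathbf a_t-\mathbf c(U')\|_1\ge2\delta$.

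For any candidate history $U'$, the number $\mathrm{ReLU}(2-\|\mathbf a_t-\mathbf c(U')\|_1/\delta)$ therefore equals $\mathbb 1\{U'=U\}$. An MLP with two hidden layers computes these indicators, and the output matrix supplies the log-probabilities. ∎
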